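# A Short Proof of the Bias and Variance Bounds for the Truncated Policy Gradient Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated policy gradient (TPG) estimator of Johari, Peng, and Xing estimates a global treatment effect from one randomized trajectory of a nonstationary Markovian system. Their main theorem bounds its bias and variance in terms of the truncation size, the mixing rate, and the size of the intervention. We give a short, self-contained proof of the whole theorem, with explicit constants. The proof reweights the state distribution and follows it through a single transition. Both bounds then come from the scalar recursion $x_{t+1}\le\gamma x_t+c$, used twice for the bias and once for the variance. No auxiliary policy, derivative, or expansion of a product of kernels is needed.

## 1 Introduction

In an A/B test on a dynamic system, each assignment can change the state in which later outcomes are observed. A comparison of immediate outcomes misses this effect. Johari, Peng, and Xing (2025), hereafter JPX, address the problem by crediting each assignment with the current reward and the next $k$ rewards. Their Theorem 1 shows that the bias of this estimator is at most a term quadratic in the size of the intervention plus a term that decays geometrically in $k$. It also shows that, at a fixed mixing rate, the variance is $O((k+1)^2/T)$. The transition kernels may change arbitrarily over time, subject to a uniform mixing condition.

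The bias proof in JPX has three stages:

- **Identification.** The mean of the estimator is identified with the derivative of the value of a hypothetical truncated policy, by differentiating products of transition kernels.
- **Error within the window.** A telescoping identity for these products is applied twice, and the resulting double sum is estimated.
- **Error before the window.** A further telescoping argument controls the assignments that truncation omits.

We replace all three stages by a pair of one-step identities. Let $d_u$ be the difference between the state distribution under treatment and that under the experiment. Let $e_u$ be what remains of this difference after the reweighting implicit in the estimator. If $P^u$ is the experimental kernel and $P^u+D^u$ is the treatment kernel, then

$$
d_{u+1}=d_uP^u+\mu_1^uD^u,\qquad e_{u+1}=e_uP^u+d_uD^u,
$$

where $\mu_1^u$ is the state distribution under treatment. Since $P^u$ contracts and $D^u$ is small, taking norms gives both terms of the bias bound at once. A third identity of the same form gives the variance bound.

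### 1.1 Related Literature

**Truncated policy gradients.** The estimator and the theorem are due to JPX. We prove the statement in their October 2026 version, which has the sharpened variance bound. The preprint *Augmented Truncated Policy Gradients for Quickback Experiments* (2026) extends the theorem to delayed outcomes and predictive baselines. Its bias proof also uses a hypothetical policy, a Taylor expansion, and a separate telescoping comparison.

Most of our saving is in the bias bound. For the variance, we keep two ideas of JPX: bounding the conditional second moment of each summand, and conditioning on the state at the start of its window. Their lag-by-lag covariance estimate is replaced by the recursion already used for the bias.

**Second-order bias.** Farias et al. (2022) proved a second-order bias bound for the differences-in-Q's estimator. Farias et al. (2023) gave a short proof by iterating a resolvent identity, and theirs is the earlier argument closest to ours. It concerns time-homogeneous kernels and untruncated returns. Our two recursions are a forward-in-time counterpart of using that identity twice, with truncation entering as an initial condition. Obtaining a second-order error by reusing a first-order bound on state distributions is also familiar from policy improvement (Kakade and Langford 2002, Achiam 2016).

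**Additive importance weights.** Farias et al. (2023) and JPX both regroup their estimators by reward time. Additive versions of product importance weights appear in the slate estimator of Swaminathan et al. (2017). They also underlie the differences-in-neighbors estimator of Peng, Ye, and Zheng (2025), whose bias is analyzed by Taylor expansion.

**Perturbation of Markov chains.** Contraction in total variation goes back to Dobrushin (1956). Lemma 1 below and the resulting bound on $d_u$ are standard; see Mitrophanov (2005) and Rudolf and Schweizer (2018). We include their proofs, so no external result is needed.

### 1.2 Organization

Section 2 specifies the model. Section 3 states the theorem and outlines the argument, and Section 4 concludes. The complete proof consists of two short lemmas in Appendix A and their application in Appendix B.

## 2 Preliminaries

The model and assumption are those of JPX.

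### 2.1 Notation

Distributions are row vectors and functions of the state are column vectors. We write $\|\xi\|=\sum_x|\xi(x)|$, so that $\|f-f'\|_{\mathrm{TV}}=\frac12\|f-f'\|$. A row vector is *zero-sum* if its entries add to zero.

### 2.2 The dynamic model

The state space $\mathcal X$ is finite and $X_1\sim\rho$. At each time $t=1,\dots,T$, an action $Z_t\in\{0,1\}$ is chosen. Given the past and $(X_t,Z_t)=(x,z)$, the reward $Y_t\sim R(\cdot\mid x,z)$ and the next state $X_{t+1}\sim P_z^t(x,\cdot)$ are drawn independently. Each $R(\cdot\mid x,z)$ is supported in $[-M,M]$, and $r_z(x)$ denotes its mean.

**Assumption 1 (Mixing time).** *For some $\gamma\in(0,1)$, all $t$ and $z$, and all distributions $f,f'$ on $\mathcal X$,*

$$
\|fP_z^t-f'P_z^t\|_{\mathrm{TV}}\le\gamma\|f-f'\|_{\mathrm{TV}}.
$$

We measure the size of the intervention by

$$
\delta:=\max_{t,x}\|P_1^t(x,\cdot)-P_0^t(x,\cdot)\|_{\mathrm{TV}},\qquad \eta:=\frac{\delta}{1-\gamma}.
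$$

### 2.3 Estimand and experimental design

Let $\mu_z^t$ be the distribution of $X_t$ when action $z$ is always taken, so that $\mu_z^1=\rho$ and $\mu_z^{t+1}=\mu_z^tP_z^t$. The global average treatment effect is

$$
\tau:=\frac1T\sum_{t=1}^T\tau_t,\qquad \tau_t:=\mu_1^tr_1-\mu_0^tr_0 .
$$

In the experiment, each $\epsilon_t:=2Z_t-1$ is a fair sign, independent of the history

$$
\mathcal H_t:=\sigma\bigl((X_s,Z_s,Y_s)_{s<t},\,X_t\bigr).
$$

All expectations refer to the experiment, and $\mu^t$ denotes the distribution of $X_t$ under it.

## 3 Estimation under nonstationarity

For $0\le k\le T$, the TPG estimator is

$$
\widehat\tau_k:=\frac2T\sum_{u=1}^T\epsilon_u\sum_{t=u}^{\min(u+k,T)}Y_t .
$$

**Theorem 1 (Bias and variance bounds; JPX, Theorem 1).** *Under Assumption 1, for every $0\le k\le T$,*

$$
\bigl|\mathbb E[\widehat\tau_k]-\tau\bigr|\le 2\,\frac{1-\gamma^k}{(1-\gamma)^2}\,\delta^2M+2\,\frac{\gamma^k}{1-\gamma}\,\delta M \tag{1}
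$$

*and*

$$
\operatorname{Var}(\widehat\tau_k)\le\frac{4(k+1)M^2}{T}\Bigl(2k+3+\frac{2\gamma}{1-\gamma}\Bigr)
\le\frac{12(k+1)^2M^2}{T}+\frac{8\gamma(k+1)M^2}{T(1-\gamma)}. \tag{2}
$$

These are the two bounds of JPX, with absolute constants in place of $O(\cdot)$. Their central limit theorem is a separate result, which we do not treat.

**Proof sketch.** Let $S$ be the sum of the $k$ signs preceding time $t$. The part of the estimator that involves $Y_t$ has conditional mean $(1+S)r_1(X_t)-(1-S)r_0(X_t)$. Thus the estimator weights the experimental trajectory by $1+S$ to imitate treatment, and by $1-S$ to imitate control.

With no weighting, the error in the state distribution is contracted by $\gamma$ at each step and grows by at most $\delta$. It therefore never exceeds $\eta$. Adding a sign to the weight cancels most of the growth at that step, leaving at most $\delta\eta$. After $k$ such steps the error is at most

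$$
\gamma^k\eta+(1-\gamma^k)\eta^2,
$$

and the right side of (1) is exactly $2M$ times this quantity. For the variance, we weight the trajectory by the centered running sum of the estimator instead. The same recursion then bounds the covariance of each summand with everything before its window.

## 4 Conclusion

Both bounds for the TPG estimator follow from the behavior of weighted state distributions over one transition. Because the argument handles one transition at a time, nonstationarity requires no extra work. The two terms that JPX call the mixing bias and the Taylor error correspond to the initial condition and the forcing term of a single recursion.

## References

Achiam J (2016) Easy monotonic policy iteration. arXiv:1602.09118.

*Augmented Truncated Policy Gradients for Quickback Experiments* (2026). arXiv:2612.32477.

Dobrushin RL (1956) Central limit theorem for nonstationary Markov chains. I. *Theory of Probability and Its Applications* 1(1):65–80.

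Farias VF, Li AA, Peng T, Zheng A (2022) Markovian interference in experiments. arXiv:2206.02371.

Farias VF, Li H, Peng T, Ren X, Zhang H, Zheng A (2023) Correcting for interference in experiments: A case study at Douyin. arXiv:2305.02542.

Johari R, Peng T, Xing W (2025) Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308, version of October 2026.

Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. *International Conference on Machine Learning*.

Mitrophanov AYu (2005) Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability* 42(4):1003–1014.

Peng T, Ye N, Zheng A (2025) Differences-in-neighbors for network interference in experiments. arXiv:2503.02271.

Rudolf D, Schweizer N (2018) Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24(4A):2610–2639.

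Swaminathan A, Krishnamurthy A, Agarwal A, Dudík M, Langford J, Jose D, Zitouni I (2017) Off-policy evaluation for slate recommendation. *Advances in Neural Information Processing Systems* 30.

## Appendix A: Notation and Technical Lemmas

Put

$$
P^t:=\tfrac12(P_1^t+P_0^t),\qquad D^t:=\tfrac12(P_1^t-P_0^t).
$$

Every row of $D^t$ has norm at most $\delta$, so $\|\xi D^t\|\le\delta\|\xi\|$ for every row vector $\xi$.

**Lemma 1 (Contraction).** *Let $\xi_a,\dots,\xi_b$ be zero-sum vectors with $\|\xi_{u+1}-\xi_uP^u\|\le c$ for $a\le u<b$. Then*

$$
\|\xi_b\|\le\gamma^{b-a}\|\xi_a\|+(1-\gamma^{b-a})\frac{c}{1-\gamma}.
$$

*Proof.* A zero-sum vector is a multiple of a difference of two distributions. Assumption 1 therefore gives $\|\xi_uP_z^u\|\le\gamma\|\xi_u\|$ for both $z$, and averaging gives the same bound for $P^u$. Hence $\|\xi_{u+1}\|\le\gamma\|\xi_u\|+c$. Iterate. ∎

For a bounded random variable $W$, define the *weighted state distribution* $\langle W\rangle_t$ to be the row vector

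$$
\langle W\rangle_t(x):=\mathbb E\bigl[W\,\mathbf 1\{X_t=x\}\bigr].
$$

It is linear in $W$, its entries add to $\mathbb E W$, and its norm is at most $\mathbb E|W|$. Also $\langle1\rangle_t=\mu^t$, and $\langle W\rangle_t\,g=\mathbb E[Wg(X_t)]$ for every function $g$.

**Lemma 2 (One transition).** *For $t<T$ and bounded $\mathcal H_t$-measurable $W$,*

$$
\langle W\rangle_{t+1}=\langle W\rangle_tP^t,\qquad \langle\epsilon_t\rangle_{t+1}=\mu^tD^t .
$$

*Proof.* Given $\mathcal H_t$ and $\epsilon_t$, the distribution of $X_{t+1}$ is $P^t(X_t,\cdot)+\epsilon_tD^t(X_t,\cdot)$. Multiply by $W$ or by $\epsilon_t$ and take expectations, using $\mathbb E[\epsilon_t\mid\mathcal H_t]=0$ and $\epsilon_t^2=1$. ∎

## Appendix B: Proof of Theorem 1

Collecting the terms that contain each $Y_t$ gives

$$
\widehat\tau_k=\frac1T\sum_{t=1}^TB_t,\qquad B_t:=2Y_t\sum_{u=a_t}^t\epsilon_u,\qquad a_t:=\max(1,t-k).
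$$

**Bias bound.** Fix $t$ and write $a=a_t$. For $a\le u\le t$, let $S_u:=\sum_{j=a}^{u-1}\epsilon_j$, which is centered and $\mathcal H_u$-measurable. Averaging $B_t=2Y_t(S_t+\epsilon_t)$ over the two values of $\epsilon_t$ gives

$$
\mathbb E[B_t\mid\mathcal H_t]=(1+S_t)\,r_1(X_t)-(1-S_t)\,r_0(X_t).
$$

Therefore

$$
\tau_t-\mathbb EB_t=\bigl(\mu_1^t-\langle1+S_t\rangle_t\bigr)r_1-\bigl(\mu_0^t-\langle1-S_t\rangle_t\bigr)r_0. \tag{3}
$$

Define the zero-sum vectors

$$
d_u:=\mu_1^u-\mu^u\quad(1\le u\le t),\qquad e_u:=\mu_1^u-\langle1+S_u\rangle_u\quad(a\le u\le t).
$$

Lemma 2 gives $\mu^{u+1}=\mu^uP^u$ and $\langle1+S_{u+1}\rangle_{u+1}=\langle1+S_u\rangle_uP^u+\mu^uD^u$. Subtracting each from $\mu_1^{u+1}=\mu_1^uP^u+\mu_1^uD^u$ yields

$$
d_{u+1}=d_uP^u+\mu_1^uD^u,\qquad e_{u+1}=e_uP^u+d_uD^u. \tag{4}
$$

Since $d_1=0$, Lemma 1 with $c=\delta$ gives $\|d_u\|\le\eta$ for all $u$. Lemma 1 then applies to the second recursion with $c=\delta\eta$ and $e_a=d_a$. Either $t-a=k$, or else $t-a<k$ and $e_a=d_1=0$. In both cases

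$$
\|e_t\|\le\gamma^k\eta+(1-\gamma^k)\eta^2 .
$$

Exchanging the labels of the two actions reverses every sign and gives the same bound for $\mu_0^t-\langle1-S_t\rangle_t$. Insert both bounds in (3), use $|r_z|\le M$, and average over $t$. This proves (1).

**Variance bound.** Let $v:=2M\sqrt{k+1}$. Given $\mathcal H_{a_t}$, the signs $\epsilon_{a_t},\dots,\epsilon_t$ are independent and fair, so

$$
\mathbb E[B_t^2\mid\mathcal H_{a_t}]\le4M^2\,\mathbb E\Bigl[\Bigl(\sum_{u=a_t}^t\epsilon_u\Bigr)^2\Bigr]\le v^2. \tag{5}
$$

By Cauchy–Schwarz, $\mathbb E|B_t-\mathbb EB_t|\le v$ and $\operatorname{Cov}(B_s,B_t)\le v^2$ for all $s,t$.

The running sum $N_u:=\sum_{s<u}(B_s-\mathbb EB_s)$ is centered and $\mathcal H_u$-measurable. By Lemma 2,

$$
\langle N_{u+1}\rangle_{u+1}=\langle N_u\rangle_uP^u+\langle B_u-\mathbb EB_u\rangle_{u+1}.
$$

Since $N_1=0$, Lemma 1 with $c=v$ gives $\|\langle N_u\rangle_u\|\le v/(1-\gamma)$ for all $u\le T$.

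Again fix $t$ and write $a=a_t$. By the Markov property, $\mathbb E[B_t\mid\mathcal H_a]=g(X_a)$ for some function $g$, and by (5) we may take $|g|\le v$. Hence

$$
\sum_{s<a}\operatorname{Cov}(B_s,B_t)=\mathbb E[N_aB_t]=\langle N_a\rangle_a\,g\le\frac{v^2}{1-\gamma}.
$$

At most $k$ indices satisfy $a\le s<t$, and each contributes a covariance of at most $v^2$. Thus

$$
\operatorname{Var}(\widehat\tau_k)=\frac1{T^2}\sum_{t=1}^T\Bigl(\operatorname{Var}(B_t)+2\sum_{s<t}\operatorname{Cov}(B_s,B_t)\Bigr)\le\frac{v^2}{T}\Bigl(1+2k+\frac2{1-\gamma}\Bigr).
$$

Since $2/(1-\gamma)=2+2\gamma/(1-\gamma)$ and $2k+3\le3(k+1)$, this proves (2). ∎

**Remark 1.** In the course of their proof, JPX obtain the smaller coefficient $\Psi_k(\gamma)=\sum_{m=0}^{k-2}(m+1)\gamma^m$ in place of $(1-\gamma^k)/(1-\gamma)^2$. This refinement is not part of the theorem, but it also follows from (4). Since $d_u-e_u=\langle S_u\rangle_u$, the second recursion can be written as

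$$
e_{u+1}=e_uP_1^u+\langle S_u\rangle_uD^u .
$$

Lemmas 1 and 2 give $\|\langle S_u\rangle_u\|\le(1-\gamma^{u-a})\eta$. With $n=t-a$, iterating the contraction of $P_1^u$ gives

$$
\|e_t\|\le\gamma^n\|d_a\|+\delta\eta\sum_{j=0}^{n-1}\gamma^{n-1-j}(1-\gamma^j)=\gamma^n\|d_a\|+\delta^2\Psi_n(\gamma).
$$

So the absolute bias is at most $2M\bigl(\gamma^k\eta+\delta^2\Psi_k(\gamma)\bigr)$. When $k\ge T-1$, every window starts at $a=1$, and the term $\gamma^k\eta$ can be dropped.
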